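# Continuous Simulation Optimization When Smoothness Exceeds Growth: Minimax Complexity and the Geometry of Near-Optimal Regions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The cost of optimizing a noisy simulation depends on the smoothness $\nu$ of the response surface and on the size of its near-optimal regions. Suppose that the designs within $u$ of the optimum can be covered by $K$ balls of radius proportional to $u^{1/\alpha}$. Zheng et al. (2026) found the minimax regret for $\alpha\ge\nu$ and left the range $2\le\alpha<\nu$ open. This range contains the standard model of quadratic peaks under a Matérn-5/2 kernel. We determine the minimax evaluation complexity of optimization and the minimax cumulative regret throughout this range, jointly in $K$ and the budget $N$, up to logarithms and an arbitrarily small power of $K$. The rates are values of explicit linear programs, and for $d\ge2$ neither previous bound is sharp. For quadratic peaks and large budgets, the simple regret is $K^{2/(2\nu+1)}N^{-1/2}$ in every dimension. For quadratic peaks we also find the complexity of region identification and its cost in regret. The results rest on a comparison theorem: the near-optimal regions of any function of smoothness $\nu>2$ are, at all higher levels and all resolutions at once, essentially at least as large as those of a model of nested ridges with equally many candidate optima.

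## 1 Introduction

A simulation study is cheap when few designs are competitive and expensive when many are. For response surfaces in a Matérn space of smoothness $\nu$ in dimension $d$, the worst-case simple regret after $N$ evaluations has order $N^{-\nu/(2\nu+d)}$, up to logarithms (Scarlett et al., 2017; Li and Scarlett, 2022). The hard surfaces are almost constant. An analyst who expects distinct peaks needs to know how much they help.

Zheng et al. (2026) describe such surfaces by a covering condition: at every small level $u$, the designs with performance gap at most $u$ lie in $K$ balls of radius proportional to $u^{1/\alpha}$. For $\alpha>\nu$ they obtain the minimax cost of optimization, the minimax cost of identifying the acceptable regions, and the tradeoff between the two. They also settle the regret at $\alpha=\nu\ge2$. However, a nondegenerate peak has $\alpha=2$, and a common kernel, used also in their experiments, has $\nu=5/2$. For $2\le\alpha<\nu$ and large $N$, their bounds on the simple regret are
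$$K^{\alpha/(2\nu+d)}N^{-1/2}\quad\text{from below},\qquad K^{1/2}N^{-1/2}\quad\text{from above},\tag{1}$$
and they pose the true dependence on $K$ as an open problem. We address two questions.

- **Q1:** *When $2\le\alpha<\nu$, how does the cost of optimization depend on $K$, and at what size of $K$ does the covering condition stop helping?*
- **Q2:** *How many evaluations, and how much regret, does it take to identify the acceptable regions around quadratic peaks?*

The obstacle is geometric. A smooth function cannot have many peaks unless shallow ridges join them, and it cannot have many ridges unless shallow plateaus join those. The covering condition charges for each of these structures at a different level. The worst case therefore balances up to $d$ levels against one another. We obtain the following results.

1. **A comparison theorem.** We introduce *combs*, a finite-dimensional family of nested ridges. For every surface there is a comb with essentially as many candidate optima whose near-optimal regions are essentially no larger, simultaneously at all higher levels and all covering radii (Theorem 4.1). No covering condition or regularity of level sets is assumed.

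2. **Minimax rates (Q1).** The largest comb compatible with the covering condition is found by linear programming. Its size determines the minimax evaluation complexity and cumulative regret, for all sufficiently large $K$ and all budgets (Theorems 3.1 and 5.1).

3. **The exponent of $K$.** For large budgets the simple regret is $K^{\gamma/2}N^{-1/2}$, where $2\alpha/(2\nu+1)\le\gamma\le2\nu/(2\nu+1)$ (Theorem 5.2). We evaluate $\gamma$ in closed form for $\alpha=2$ and for $\alpha\ge2d$. For quadratic peaks and $\nu=5/2$ the rate is $K^{1/3}N^{-1/2}$. The global rate takes over at $K=N^{\nu d/[\alpha(2\nu+d)]}$ and at no smaller power of $N$ (Corollary 5.1).

4. **Region identification (Q2).** For $\alpha=2$ we determine the evaluation complexity jointly in $K$, the tolerance and the accuracy, and the least regret of a valid procedure (Theorem 5.4).

Our starting point is the periodic lower-bound construction of Zheng et al. (2026, Proposition 5.3), which corresponds to a comb with equal spacings in all directions. The link between regret and covering numbers of near-optimal sets is well established (Bubeck et al., 2011), and Shekhar and Javidi (2022) use the radius $u^{1/\nu}$ in their instance-dependent lower bounds for Matérn bandits. Our sampling procedure is a standard elimination scheme in the manner of Minsker (2013) and Wang et al. (2018). The latter assume that covering numbers of level sets are controlled by their volumes, which fails for thin ridges. Combining local polynomial approximation with semialgebraic entropy bounds is Yomdin's method (Yomdin, 1983; Yomdin and Comte, 2004). The new step is to compare different levels of one function across all scales and to identify the extremal configurations.

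Section 2 gives the model and defines combs. Section 3 states the lower bounds, Section 4 the comparison theorem, and Section 5 the matching guarantees. Section 6 concludes. All proofs are in the appendices.

## 2 Preliminaries

### 2.1 Simulation Model and Covering Class

The design space $\mathcal X\subset[0,1]^d$ is compact and semialgebraic, with nonempty interior. Boxes, polytopes and ellipsoids qualify. Let $\mathcal H$ be the reproducing kernel Hilbert space on $\mathcal X$ of a Matérn kernel with smoothness $\nu$. Its norm is equivalent to the least $H^s(\mathbb R^d)$ norm of an extension, where $s=\nu+d/2$ (Wendland, 2004, Chapter 10). An evaluation at $x_t$ returns $f(x_t)$ plus independent $N(0,\sigma^2)$ noise.

Write $g=\max_{\mathcal X}f-f$ for the performance gap and $S_u=\{x\in\mathcal X:g(x)\le u\}$. Let $\mathcal N(E,\rho)$ be the least number of closed balls of radius $\rho$ covering $E$. For real $K\ge1$, the covering class $\mathcal F_K$ consists of all $f$ with
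$$\|f\|_{\mathcal H}\le B,\qquad \mathcal N(S_u,c_\rho u^{1/\alpha})\le K\quad(0<u\le u_0).$$

**Throughout, $2\le\alpha<\nu$.** Constants $c,C$ depend only on $\mathcal X$, the kernel, $\alpha,B,c_\rho,u_0,\sigma$, and the parameter $\xi$ where it appears. We use freely that changing a radius by a bounded factor changes a covering number by a bounded factor.

Let $\mathcal R_N^s$ and $\mathcal R_N^c$ be the minimax expectations over $\mathcal F_K$ of the simple regret $g(\widehat x_N)$ and the cumulative regret $\sum_{t\le N}g(x_t)$. Recommending a uniformly chosen evaluated point shows that $\mathcal R_N^s\le\mathcal R_N^c/N$. Let $n_{\rm opt}(\varepsilon)$ be the least deterministic budget with which some procedure attains $g(\widehat x)\le\varepsilon$ with probability at least $9/10$ for every $f\in\mathcal F_K$.

Following Zheng et al. (2026), a procedure is *$(\eta,T)$-valid* if, for every $f\in\mathcal F_K$, with probability at least $9/10$ it returns sets satisfying
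$$I_\tau\subseteq\{g<\tau\}\subseteq O_\tau,\qquad O_\tau\setminus I_\tau\subseteq\{|g-\tau|\le\eta\}\qquad\text{for all }0<\tau\le T.\tag{2}$$
Let $n_{\rm all}(\eta,T)$ be the least deterministic budget of such a procedure.

### 2.2 Local Polynomial Approximation

For $\|f\|_{\mathcal H}\le B$, fix an extension with $\|f\|_{H^s(\mathbb R^d)}\le C$. For a closed dyadic cube $Q$ of side $h\le1$, let $b(Q)$ be the Sobolev–Slobodeckij seminorm of order $s$ of $f$ on $Q$. It is monotone in $Q$, and $\sum_Qb(Q)^2\le C$ over the cubes of any one side length. Since $\nu>2$, the space $H^s$ embeds in $C^2$. The Bramble–Hilbert lemma (Dupont and Scott, 1980) and scaling therefore give a polynomial $P_Q$ of degree less than $s$ with
$$\max_{0\le i\le2}h^i\|D^i(f-P_Q)\|_{L^\infty(Q)}\le\omega(Q):=C_0h^\nu b(Q)\le Ch^\nu.\tag{3}$$

### 2.3 Combs

A comb occupies an $m$-dimensional cube of side $\ell$. It is flat in the first $k$ directions. In each direction $j>k$ it has equally high ridges at spacing $h_j$, separated by valleys of depth $A_j$.

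**Definition 2.1.** Let $\varepsilon,r\in(0,1]$. An *$(\varepsilon,r)$-comb* consists of integers $0\le k\le m\le d$ and numbers
$$r\le h_1\le\dots\le h_m\le\ell\le1,\qquad \varepsilon\le A_1\le\dots\le A_m,\qquad A_j=\varepsilon\ \text{ for } j\le k,$$
such that, with $M_j=\prod_{i\le m}\ell/\max\{h_i,h_j\}$,
$$A_j\le h_j^\nu M_j^{-1/2}\quad\text{and}\quad A_j/h_j^2\text{ is nondecreasing},\qquad k<j\le m.\tag{4}$$
Its *size* is $M=\prod_{i\le m}\ell/h_i$. Its *profile* is
$$\Gamma(u,\rho)=\prod_{i\le m}\frac{\ell}{\max\{h_i,\rho\}}\max\Big\{1,\frac{w_i(u)}\rho\Big\},\qquad w_i(u)=h_i\min\big\{1,\sqrt{u/A_i}\big\}.\tag{5}$$
Its *cost* is $\sup_{0<u\le1}\Gamma(u)$, where $\Gamma(u)=\Gamma(u,u^{1/\alpha})$. The empty comb, $m=0$, has size and cost one, and for it we set $h_1=1$.

The first condition in (4) expresses the norm bound. For $\rho\le\ell$, the $i$th factor in (5) is the order of the covering number of $\ell/h_i$ intervals of length $w_i(u)$ at spacing $h_i$.

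If $r\ge\varepsilon^{1/\alpha}$, then $A_i\le h_i^\alpha$ for every $i$, and
$$\Gamma(u)=\prod_{i:A_i\le u}\frac{\ell}{u^{1/\alpha}}\ \prod_{i:A_i>u}\max\Big\{\frac\ell{h_i},\frac{\ell u^{1/2-1/\alpha}}{\sqrt{A_i}}\Big\}.\tag{6}$$
For such $r$, let $\mathcal M_K(\varepsilon,r)$ be the largest size of an $(\varepsilon,r)$-comb of cost at most $K$. Put $\mathcal M_K(\varepsilon)=\mathcal M_K(\varepsilon,\varepsilon^{1/\nu})$.

**Lemma 2.1.** *Let $r\ge\varepsilon^{1/\alpha}$, and consider a nonempty $(\varepsilon,r)$-comb of cost $\kappa$.*

*(a) $\kappa=\max_j\Gamma(A_j)\ge M$.*

*(b) If $\kappa\le\lambda K$ with $\lambda,K\ge1$, then $M\le\lambda\mathcal M_K(\varepsilon,r)$.*

*(c) If $r=\varepsilon^{1/\nu}$, then $\kappa\ge A_1^{1/\nu-1/\alpha}\ge h_1^{1-\nu/\alpha}$ and $\kappa\ge(\ell/h_m)^{m\nu/\alpha}$.*

By (a), for fixed $(k,m)$ all constraints are finitely many linear inequalities in $\log\ell$, $\log h_j$ and $\log A_j$. Thus $\log\mathcal M_K$ is the maximum of finitely many linear programs, each in at most $2d+1$ variables. The comb with $k=0$, $m=1$, $\ell=1$ and $A_1=h_1^{\nu+1/2}$ gives the first of the simple bounds
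$$\min\{K^\alpha,1/\varepsilon\}^{2/(2\nu+1)}\le\mathcal M_K(\varepsilon)\le\varepsilon^{-d/\nu}.\tag{7}$$

## 3 The Irreducible Cost of Search

Every comb at resolution $\varepsilon^{1/\nu}$ can be realized by response surfaces. Fix a closed ball $B(x_0,r_0)\subset\mathcal X$. Let $\psi(y)=\exp\{-|y|^2/(1-|y|^2)\}$ for $|y|<1$, and $\psi(y)=0$ otherwise. By scaling, there are constants $C_1,\varepsilon_1$ such that
$$\psi_{z,\varepsilon}(x)=3\varepsilon\,\psi\big((x-z)/(C_1\varepsilon^{1/\nu})\big)$$
has norm at most $B/4$ for all $z$ and all $\varepsilon\le\varepsilon_1$.

**Proposition 3.1.** *There is $C_*\ge1$ with the following property. Let $\varepsilon\le\varepsilon_1$, and take a nonempty $(\varepsilon,\varepsilon^{1/\nu})$-comb of cost at most $K/C_*$. Then some $f_0\le0$ with $\|f_0\|_{\mathcal H}\le B/4$ vanishes on*
$$\mathcal Z=\{x_0+r_0x:\ |x|\le\ell/2,\ \ x_j\in h_j\mathbb Z\ (k<j\le m),\ \ x_j=0\ (j>m)\}$$
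*and satisfies $f_0+\psi_{z,\varepsilon}\in\mathcal F_K$ for every $z\in\mathcal Z$.*

Finding the bump is a selection problem among about $\mathcal M_K(\varepsilon)$ alternatives. This suggests the benchmarks
$$\mathfrak n_K(\varepsilon)=\sup_{\varepsilon\le u\le1}\frac{\mathcal M_K(u)}{u^2},\qquad \mathfrak r_K(N)=\sup_{0<u\le1}\min\Big\{Nu,\frac{\mathcal M_K(u)}u\Big\}.$$

**Theorem 3.1 (Lower bounds).** *There are $K_0\ge2$, $\varepsilon_0\in(0,1/3)$ and $c>0$ such that, for all $K\ge K_0$, $\varepsilon\le\varepsilon_0$ and $N\ge2$,*
$$n_{\rm opt}(\varepsilon)\ge c\,\mathfrak n_K(\varepsilon),\qquad \mathcal R_N^c\ge c\,\mathfrak r_K(N).$$

## 4 The Geometry of Near-Optimal Regions

A general surface may have curved or singular ridges, degenerate peaks, and optima arranged in a fractal pattern. The next theorem shows that none of these is substantially more economical than a comb. It uses only $\nu>2$ and the norm bound.

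**Theorem 4.1 (Comparison with a comb).** *For every $\xi>0$ there is $C$ such that the following holds. For every $f$ with $\|f\|_{\mathcal H}\le B$ and all $\varepsilon,r\in(0,1]$, some $(\varepsilon,r)$-comb satisfies*
$$\mathcal N(S_\varepsilon,r)\le Ch_1^{-\xi}\log^C(3/r)\,M\tag{8}$$
*and*
$$\Gamma(u,\rho)\le Ch_1^{-\xi}\,\mathcal N(S_{3^du},\rho)\qquad\text{for all }u\ge\varepsilon\text{ and }\rho>0.\tag{9}$$

**Corollary 4.1.** *For every $\xi>0$, all $f\in\mathcal F_K$ and all $\varepsilon\in(0,1]$,*
$$\mathcal N(S_\varepsilon,\varepsilon^{1/\nu})\le CK^\xi\log^C(3/\varepsilon)\,\mathcal M_K(\varepsilon),\tag{10}$$
$$\mathcal N(S_\varepsilon,r)\le Cr^{-\xi}\mathcal M_K(\varepsilon,r)\qquad(\varepsilon^{1/\alpha}\le r\le1).\tag{11}$$

The covering condition at the single level $\varepsilon$ gives only $\mathcal N(S_\varepsilon,\varepsilon^{1/\nu})\le CK$, which leads to the upper bound in (1). The gain in (10) comes from using all levels together with smoothness.

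## 5 Matching Guarantees for Optimization and Region Learning

### 5.1 Evaluation Complexity and Regret

The following procedure does not use $K$ or $\alpha$. Its nodes are approximate barycentric spanners (Awerbuch and Kleinberg, 2008). The constant $c_1$ is small and $C_2\ge1$ is large.

**Algorithm 1.** Given $T\ge0$ and $\delta\in(0,1)$, set $\mathcal X_0=\mathcal X$. In phase $i=0,1,\dots$, put $u_i=2^{-i}$ and do the following.

1. Partition $\mathcal X_i$ into cells along a dyadic grid of side in $(c_1u_i^{1/\nu}/2,\ c_1u_i^{1/\nu}]$.
2. In each cell $E$, take a basis $p_1,\dots,p_q$ of the restrictions to $E$ of polynomials of degree less than $s$. Choose nodes $x_1,\dots,x_q\in E$ at which $|\det(p_a(x_b))|$ is at least half its supremum.
3. Evaluate each node $\lceil C_2u_i^{-2}\log(2^{i+2}/\delta)\rceil$ times. Let $\widehat f_i$ interpolate the sample means on each cell, and put $\widehat g_i=\sup_{\mathcal X_i}\widehat f_i-\widehat f_i$.
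4. Save a point $\widehat x\in\mathcal X_i$ with $\widehat g_i(\widehat x)\le u_i$, and the sets $I_\tau=\{x\in\mathcal X_i:\widehat g_i<\tau-2u_i\}$ and $O_\tau=\{x\in\mathcal X_i:\widehat g_i<\tau+2u_i\}$.
5. Set $\mathcal X_{i+1}=\{x\in\mathcal X_i:\widehat g_i\le T+2u_i\}$.

**Lemma 5.1.** *With probability at least $1-\delta$, the following hold for all $i$. The output of phase $i$ satisfies $g(\widehat x)\le3u_i$ and (2) with $\eta=4u_i$. For $i\ge1$, the phase samples only in $S_{T+8u_i}$. Its number of evaluations is*
$$n_i\le Cu_i^{-2}\log(2^{i+2}/\delta)\,\mathcal N(S_{T+8u_i},u_i^{1/\nu}).\tag{12}$$

**Theorem 5.1 (Matching upper bounds).** *For every $\xi>0$ and all $K\ge1$, $\varepsilon\le\varepsilon_0$ and $N\ge2$,*
$$n_{\rm opt}(\varepsilon)\le CK^\xi\log^C(1/\varepsilon)\,\mathfrak n_K(\varepsilon),\qquad \mathcal R_N^c\le CK^\xi\log^C(2N)\,\mathfrak r_K(N).$$

### 5.2 Dependence on the Covering Number

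For $t_1\ge\dots\ge t_d\ge0$, put $a_j=(\nu+j/2)t_j+\frac12\sum_{i>j}t_i$. Let $\gamma=\gamma(d,\nu,\alpha)$ be the maximum of $t_1+\dots+t_d$ subject to
$$\frac{ja_j}\alpha+\sum_{i>j}\max\Big\{t_i,\ \frac{a_i}2-\Big(\frac12-\frac1\alpha\Big)a_j\Big\}\le1,\qquad j=1,\dots,d.\tag{13}$$

**Theorem 5.2 (The exponent of $K$).** *If $K>1$ and $\varepsilon<K^{-\alpha\nu/(\nu-\alpha)}$, then $\mathcal M_K(\varepsilon)=K^\gamma$. There is a constant $p$ such that, for every $\xi>0$, $K\ge K_0$ and $N\ge K^p$,*
$$c\sqrt{K^\gamma/N}\le\mathcal R_N^s\le\mathcal R_N^c/N\le CK^\xi\log^C(2N)\sqrt{K^\gamma/N}.\tag{14}$$
*Moreover,*
$$\frac{2\alpha}{2\nu+1}\ \le\ \gamma\ \le\ \sum_{j=1}^d\frac{2\alpha}{j(2\nu+j)}\prod_{i<j}\Big(1-\frac{2\alpha+i}{i(2\nu+i)}\Big)\ \le\ \frac{2\nu}{2\nu+1}.\tag{15}$$
*The first inequality is an equality if $\alpha=2$. The second is an equality if $\alpha\ge2d$.*

The bounds in (1) correspond to $\gamma=2\alpha/(2\nu+d)$ and $\gamma=1$. Hence the upper bound is never sharp, and the lower bound is sharp only for $d=1$. For $\alpha=2$, the extremal comb places all its peaks on one line. For $\alpha\ge2d$, it uses ridges of every dimension. Since the exponent equals one at $\alpha=\nu$ (Zheng et al., 2026, Theorem 5.7), it jumps at that endpoint.

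Zheng et al. (2026, Proposition 5.4) show that the global rate is unavoidable once $K$ exceeds a constant multiple of $K_\star=N^{\nu d/[\alpha(2\nu+d)]}$. Their upper bounds leave open whether this already happens at $N^{d/(2\nu+d)}$. The threshold $K_\star$ has the correct exponent.

**Corollary 5.1 (Transition to the global rate).** *For every $\xi>0$ and $1\le K\le K_\star$,*
$$\mathcal R_N^s\le\mathcal R_N^c/N\le CN^\xi\,(K/K_\star)^{\alpha/[d(2\nu+d-1)]}\,N^{-\nu/(2\nu+d)}.$$

### 5.3 Quadratic Peaks and Region Identification

For $\alpha=2$, the linear programs can be solved for every $K$. Let $0<\varepsilon<1$ and $0<r\le\varepsilon^{1/\nu}$, and let $j\ge1$ be the integer with $\varepsilon^{-(j-1)/2}\le K<\varepsilon^{-j/2}$. Define
$$\Phi_K(\varepsilon,r)=\begin{cases}\min\{1,K\varepsilon^{d/2}\}\,r^{-d},&j>d\text{ or }r<\sqrt\varepsilon,\\[4pt] \max\big\{K\varepsilon^{j/2}r^{-j},\ (K\varepsilon^{(j-1)/2})^{4/(2\nu+j)}r^{-(j-1)}\big\},&\text{otherwise}.\end{cases}\tag{16}$$

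**Theorem 5.3.** *If $\alpha=2$ and $\sqrt\varepsilon\le r\le\varepsilon^{1/\nu}<1$, then $\mathcal M_K(\varepsilon,r)=\Phi_K(\varepsilon,r)$.*

The two entries of the maximum describe one $j$-dimensional plateau and a stack of $(j-1)$-dimensional ridges.

**Example 5.1.** Let $d=2$, $\nu=5/2$, $\alpha=2$ and $K=\varepsilon^{-y}$. Then $\mathcal M_K(\varepsilon)=\varepsilon^{-\varphi(y)}$, where $\varphi$ interpolates linearly between
$$(0,0),\quad(\tfrac3{10},\tfrac15),\quad(\tfrac12,\tfrac25),\quad(\tfrac{11}{15},\tfrac8{15}),\quad(1,\tfrac45)$$
and is constant afterwards. The extremal combs are, in order, a row of peaks, a single ridge, parallel ridges, and a plateau.

**Theorem 5.4 (Region identification and its regret cost).** *Let $\alpha=2$. There are $K_1$ and $T_0>0$ such that the following holds for every $\xi>0$, $K\ge K_1$, $0<T\le T_0$ and $0<\eta\le T/6$. With $\Psi=\eta^{-2}\Phi_K(T,\eta^{1/\nu})$,*
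$$c\{\mathfrak n_K(T)+\Psi\}\le n_{\rm all}(\eta,T)\le C\eta^{-\xi}\{\mathfrak n_K(T)+\Psi\}.\tag{17}$$
*If $N$ is at least the right side of (17), the least worst-case expected cumulative regret of an $(\eta,T)$-valid procedure with $N$ evaluations lies between*
$$c\{\mathfrak r_K(N)+T\Psi\}\qquad\text{and}\qquad CN^\xi\{\mathfrak r_K(N)+T\Psi\}.$$

The term $\mathfrak n_K(T)$ pays for locating the acceptable region, and $\Psi$ pays for mapping it. When $\eta<T^{\nu/2}$, we have $\Psi=\eta^{-(2+d/\nu)}\min\{1,KT^{d/2}\}$, the expression that Zheng et al. obtained for $\alpha>\nu$. At coarser accuracy this volume formula can be too small by a power, because a thin ridge has little volume but still needs many evaluations.

## 6 Conclusions and Discussion

When smoothness exceeds the growth exponent, the covering number $K$ does not count the alternatives that a simulation study must compare. The correct count is the size of the largest comb of cost $K$. It determines the minimax exponents of optimization for all $2\le\alpha<\nu$, and those of region identification for quadratic peaks.

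Our lower bounds hold up to constants, whereas the upper bounds lose logarithms and an arbitrarily small power. We do not know whether that power can be removed. The proof of Theorem 4.1 also uses the semialgebraic boundary of $\mathcal X$. Region identification for $2<\alpha<\nu$, and for one prespecified tolerance, is not settled here.

## Appendix A. Proofs of the Main Results

### A.1 Proof of Proposition 3.1

Put $r=\varepsilon^{1/\nu}$, and let $\kappa\ge1$ be the cost of the comb. Fix an even smooth $\chi:\mathbb R\to[0,1]$ that equals one on $[-1/4,1/4]$ and is supported in $(-1/2,1/2)$. Let $\delta_i(x)=\operatorname{dist}(x_i,h_i\mathbb Z)$ for $i\le m$, and $\delta_i(x)=|x_i|$ for $i>m$. Define
$$W(x)=\ell^{\nu-\alpha}|x|^\alpha\Big\{1-\chi\Big(\frac{|x|}{2\ell}\Big)\Big\},\qquad G_j(x)=A_j\sin^2\Big(\frac{\pi x_j}{h_j}\Big)\,\chi\Big(\frac{|x|}{4\ell}\Big)\prod_{i=j+1}^d\chi\Big(\frac{\delta_i(x)}{h_j}\Big),$$
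$$G=W+\sum_{k<j\le m}G_j+\sum_{i>m}x_i^2,\qquad f_0(x)=-c_0\,G\big((x-x_0)/r_0\big).$$
Then $f_0\le0$, and $f_0$ vanishes on $\mathcal Z$.

*The norm.* Since $h_j\le h_i$ for $j<i\le m$, the function $G_j$ is smooth. It satisfies $|D^nG_j|\le C_nA_jh_j^{-n}$, and its support has volume at most
$$C\ell^jh_j^{d-j}\prod_{j<i\le m}\ell/h_i=Ch_j^dM_j.$$
Interpolation between $L^2$ and $H^{\lceil s\rceil}$ gives $\|G_j\|_{H^s}\le CA_jh_j^{-\nu}M_j^{1/2}$, which is bounded by (4).

Next, with $V(y)=|y|^\alpha\{\chi(|y|/4)-\chi(|y|/2)\}\in C_c^\infty$,
$$W(x)=\sum_{n\ge0}\ell^{\nu-\alpha}(2^n\ell)^\alpha\, V\big(x/(2^n\ell)\big).$$
On a fixed bounded set only terms with $2^n\ell\le C$ are nonzero. Such a term has $H^s$ norm at most $C2^{-n(\nu-\alpha)}$, and these bounds are summable. A fixed $c_0\le1$ therefore gives $\|f_0\|_{\mathcal H}\le B/4$.

*The sublevel sets of $G$.* Let $G(x)\le v\le\ell^\nu$. Then $|x|\le\ell$, and $|x_i|\le\sqrt v$ for $i>m$. We claim that
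$$\delta_j(x)\le2w_j(v)\qquad(k<j\le m).\tag{18}$$
If $v\ge A_j/16$, this follows from $\delta_j\le h_j/2$. For the indices with $v<A_j/16$, we prove $\delta_j\le h_j\sqrt{v/A_j}$ by downward induction. For $j<i\le m$, the induction hypothesis and (4) give
$$\delta_i\le h_i\sqrt{v/A_i}\le h_j\sqrt{v/A_j}\le h_j/4.$$
For $i>m$ we have $\delta_i\le\sqrt v\le h_j/4$, because $A_j\le h_j^2$. So all cutoffs in $G_j(x)$ equal one, and $v\ge A_j\sin^2(\pi x_j/h_j)\ge4A_j\delta_j^2/h_j^2$. This proves (18).

*The covering condition.* Fix $z\in\mathcal Z$. The gap of $f_0+\psi_{z,\varepsilon}$ is $-f_0+(3\varepsilon-\psi_{z,\varepsilon})$, a sum of two nonnegative terms. In the rescaled coordinates, its set $S_u$ lies in $\{G\le v\}$ with $v=u/c_0$. It suffices to cover this rescaled $S_u$ by $C\kappa$ balls of radius $v^{1/\alpha}$. For $v>1$ this follows from the boundedness of $\mathcal X$. For $v\le1$, the coordinates $i>m$ contribute a bounded factor, since $\sqrt v\le v^{1/\alpha}$. There are three cases.

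- If $\ell^\nu\le v\le1$, then $W\le v$ forces $|x|\le\ell^{1-\nu/\alpha}v^{1/\alpha}$. Hence $C\ell^{m(1-\nu/\alpha)}=C\Gamma(\ell^\nu)$ balls suffice.
- If $\varepsilon\le v\le\ell^\nu$, then $w_j(v)=h_j$ for $j\le k$. By $|x|\le\ell$ and (18), $C\Gamma(v)$ balls suffice.
- If $v<\varepsilon$, then $S_u$ lies in the support of the bump. Since $1-\psi(y)\ge|y|^2/2$ on the unit ball, each coordinate $j\le k$ ranges over an interval of length $Cr\sqrt{v/\varepsilon}\le Cw_j(v)$. Together with (18), $C\Gamma(v)$ balls again suffice.

Each bound is at most $C\kappa$, which proves the proposition. ∎

### A.2 Proof of Theorem 3.1

We use the standard change-of-measure argument (Auer et al., 2002). Suppose two surfaces $f,f'$ agree outside a set $U$ and differ by at most $\Delta$. Let $N(U)$ count the evaluations in $U$. The chain rule for relative entropy and Pinsker's inequality give
$$\operatorname{TV}(P_f,P_{f'})\le\frac\Delta{2\sigma}\sqrt{\mathbb E_fN(U)}.\tag{19}$$

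Fix $u\le\varepsilon_0\le\varepsilon_1$, and apply Proposition 3.1 to a comb attaining $\mathcal M_{K/C_*}(u)$. By Lemma 2.1(b), its size $M$ is at least $\mathcal M_K(u)/C_*$. The lattice with spacings $r_0h_1,\dots,r_0h_m$ has at least $cM$ points in $\mathcal Z$, at mutual distances at least $r_0u^{1/\nu}$. We can therefore select $J\ge c\mathcal M_K(u)$ points $z_i\in\mathcal Z$ whose bumps $\psi_{z_i,u}$ have disjoint supports $U_i$. By (7), for large $K_0$ and small $\varepsilon_0$ the comb is nonempty and $J\ge4$.

Each $f_i=f_0+\psi_{z_i,u}$ belongs to $\mathcal F_K$ and has gap at least $3u$ outside $U_i$. Let $n\le\sigma^2J/(36u^2)$, and let $V_1,\dots,V_J$ be nonnegative statistics of the first $n$ evaluations with $\sum_iV_i\le1$. By (19), with reference surface $f_0$, and the Cauchy–Schwarz inequality,
$$\frac1J\sum_i\mathbb E_{f_i}V_i\le\frac1J+\frac{3u}{2\sigma}\sqrt{\frac nJ}\le\frac12.\tag{20}$$

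For $u\ge\varepsilon$, the choice $V_i=\mathbf 1\{\widehat x\in U_i\}$ gives $n_{\rm opt}(\varepsilon)\ge c\mathcal M_K(u)/u^2$. For cumulative regret, take $n=\min\{N,\lfloor\sigma^2J/(36u^2)\rfloor\}$, which is positive for small $\varepsilon_0$. Let $V_i$ be the fraction of the first $n$ evaluations that lie in $U_i$. Then (20) gives
$$\mathcal R_N^c\ge3un/2\ge c\min\{Nu,\mathcal M_K(u)/u\}.$$
Finally, $\mathcal M_K(u)\le C$ for $u>\varepsilon_0$. These levels therefore contribute to either supremum at most a constant times the term at $\varepsilon_0$. ∎

### A.3 Proof of Theorem 4.1

We first state a lemma concerning one scale, proved in Section B.3. It says that, outside a set that looks $(j-1)$-dimensional, every near-optimal point lies on a shallow $j$-dimensional patch.

**Lemma A.1.** *Let $Q$ be a closed dyadic cube of side $h$. Let $a>0$ satisfy $a\ge\omega(Q)$, and let $\Lambda\ge2$. There are sets $\Sigma_1\subseteq\dots\subseteq\Sigma_d$ with*
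$$\mathcal N(\Sigma_j,h/\Lambda)\le C\Lambda^{j-1}$$
*and the following property. If $x\in(Q\cap\mathcal X)\setminus\Sigma_j$, $g(x)\le3^da$ and $0<w\le h/\Lambda$, then the patch*
$$\Pi=\{y\in Q\cap\mathcal X:\ |y-x|\le w,\ \ g(y)\le2g(x)+aw^2/h^2\}$$
*satisfies $\mathcal N(\Pi,\rho)\ge c\{w/(\Lambda\rho)\}^j$ for all $\rho>0$.*

**Proof of Theorem 4.1.** If $r>1/2$, the empty comb works. Assume $r\le1/2$, and put $\theta=\xi/[d(d+1)]$.

*Step 1: scales and types.* Let $e_*=\lfloor\log_2(1/r)\rfloor$, $e_0=0$ and $e_{t+1}=\min\{e_*,e_t+1+\lfloor\theta e_t\rfloor\}$. Let $L$ be the first index with $e_L=e_*$. The sequence grows geometrically, so $L\le C+C\log e_*$. Any fixed constant raised to the power $L$ is thus at most $C\log^C(3/r)$. Put
$$H_t=2^{-e_t},\qquad\Lambda_t=H_t/H_{t+1}\in[2,2H_t^{-\theta}].$$
Note that $r\le H_L<2r$.

For a dyadic cube $Q$ of side $H_t$ with $t<L$, let $\Sigma_j(Q)$ be the sets of Lemma A.1 for $\Lambda=\Lambda_t$ and $a=a(Q):=\max\{\varepsilon,\omega(Q)\}$. The quantity $a(Q)$ is monotone under inclusion.

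Let $Z$ be a maximal $r$-separated subset of $S_\varepsilon$, so that $\mathcal N(S_\varepsilon,r)\le|Z|$. For each $z\in Z$, fix nested dyadic cubes $Q_t(z)\ni z$ of side $H_t$, with $Q_0(z)=[0,1]^d$. Call $z$ *$j$-free at step $t$* if
$$\operatorname{dist}\big(z,\Sigma_j(Q_t(z))\big)>H_{t+1}.$$
Let $h_j(z)=H_t$ for the last such step, and $h_j(z)=1$ if there is none. Because the sets $\Sigma_j$ increase with $j$, we have $H_L<h_1(z)\le\dots\le h_d(z)\le1$.

There are at most $L^d$ such vectors. Choose $Z'\subseteq Z$ with $|Z'|\ge|Z|/L^d$ on which the vector is a constant $(h_1,\dots,h_d)$. Put $\Lambda=2h_1^{-\theta}$. Then $\Lambda_t\le\Lambda$ whenever $H_t\ge h_1$.

*Step 2: counting.* Let $J_t=\#\{j:h_j\le H_t\}$. If $J_t<d$, no point of $Z'$ is $(J_t+1)$-free at step $t$. By the covering bound in Lemma A.1, once $Q_t(z)$ is given there are at most $C\Lambda_t^{J_t}$ possibilities for $Q_{t+1}(z)$. This also holds, trivially, if $J_t=d$. A cube of side $H_L$ contains at most $C$ points of $Z$. Hence the number of $z\in Z'$ with a given $Q_t(z)$ is at most
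$$C^{L+1}\prod_{t\le t'<L}\Lambda_{t'}^{J_{t'}}=C^{L+1}\prod_{j=1}^d\ \prod_{t'\ge t:\,H_{t'}\ge h_j}\Lambda_{t'}\le C^{L+1}\Lambda^d\prod_{j=1}^d\max\{1,H_t/h_j\}.$$

For $h_1\le\rho\le1$, take the last $t$ with $H_t\ge\rho$. Then $H_t\le\Lambda\rho$, and a ball of radius $\rho$ meets at most $4^d$ cubes of side $H_t$. With $D=\min\{|Z'|,C^{L+1}\Lambda^{2d}\}$, we obtain
$$|Z'\cap B(x,\rho)|\le D\prod_{j=1}^d\max\{1,\rho/h_j\},\qquad |Z'|\le D\prod_{j=1}^dh_j^{-1}.\tag{21}$$
The first bound extends to $\rho<h_1$ by monotonicity.

*Step 3: the comb.* Put $M=|Z'|/D$, which lies in $[1,\prod_jh_j^{-1}]$. Inequality (8) follows from $|Z|\le L^dDM$. Choose $\ell\in[h_1,1]$ with $\prod_j\max\{1,\ell/h_j\}=M$, and let
$$m=\#\{j:h_j\le\ell,\ h_j<1\}.$$
Then $M=\prod_{j\le m}\ell/h_j$, and $h_j\ge\ell$ for $j>m$. If $m=0$, we take the empty comb and (9) is trivial.

Otherwise put $F_0(\rho)=\prod_{i\le m}\ell/\max\{h_i,\rho\}$, so that $M_j=F_0(h_j)$. Every ball of radius $\rho$ satisfies
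$$|Z'\cap B(x,\rho)|\le|Z'|/F_0(\rho).\tag{22}$$
For $\rho\le\ell$ this is (21), and for $\rho>\ell$ it holds because $F_0(\rho)\le1$.

Define $A_j=\max\{\varepsilon,h_j^\nu M_j^{-1/2}\}$ for $j\le m$, and let $k$ be the number of indices with $A_j=\varepsilon$. Since $h_j$ is nondecreasing, $M_j$ is nonincreasing and $\nu>2$, this is an $(\varepsilon,r)$-comb.

For $j\le m$, let $Q^j(z)$ be the cube $Q_t(z)$ of side $h_j$. As $h_j<1$, each $z\in Z'$ is $j$-free at that step. Call a cube of side $h_j$ *heavy* if $b(Q)^2>C'/M_j$. There are at most $CM_j/C'$ heavy cubes, and by (22) each contains at most $C|Z'|/M_j$ points of $Z'$. For a large constant $C'$, the set $Z''$ of points $z\in Z'$ with no heavy $Q^j(z)$ has at least $|Z'|/2$ elements. Writing $a_j(z)=a(Q^j(z))$, we have
$$a_1(z)\le\dots\le a_m(z),\qquad a_j(z)\le C''A_j\quad(z\in Z''),\qquad\mathcal N(Z'',\rho)\ge F_0(\rho)/2.\tag{23}$$

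*Step 4: thickening.* Fix $u\ge\varepsilon$. Write $w_j=w_j(u)$ and $\widetilde w_j=w_j/(C_3\Lambda)$, where $C_3=\max\{d,\sqrt{C''}\}$. For $z\in Z''$, let $Y_0(z)=\{z\}$ and
$$Y_j(z)=\big\{y\in\mathcal X\cap Q^j(z):\ |y-z|\le\widetilde w_1+\dots+\widetilde w_j,\ \ g(y)\le3^j\min\{u,a_j(z)\}\big\}.$$
Put $Y_j=\bigcup_{z\in Z''}Y_j(z)$. Since $Q^{j-1}(z)\subseteq Q^j(z)$,
$$Z''=Y_0\subseteq Y_1\subseteq\dots\subseteq Y_m\subseteq S_{3^du}.$$

Let $x\in Y_{j-1}(z)$. Then $x\in Q^j(z)$, $g(x)\le3^{j-1}\min\{u,a_j(z)\}$, and $|x-z|\le h_j/\Lambda$. Since $z$ is $j$-free, $x\notin\Sigma_j(Q^j(z))$. Lemma A.1 therefore applies at $x$ with $w=\widetilde w_j$. By (23),
$$a_j(z)\widetilde w_j^2/h_j^2\le\min\{u,a_j(z)\},$$
so the resulting patch lies in $Y_j(z)$.

Take a maximal subset of $Y_{j-1}$ with mutual distances greater than $4w_j$. It has at least $c\,\mathcal N(Y_{j-1},w_j)$ points. For $\rho\le w_j$, no ball of radius $\rho$ meets the patches of two of these points. Consequently
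$$\mathcal N(Y_j,\rho)\ge c\Lambda^{-2j}(w_j/\rho)^j\,\mathcal N(Y_{j-1},w_j)\qquad(\rho\le w_j).\tag{24}$$

Put $F_j(\rho)=F_0(\rho)\prod_{i\le j}\max\{1,w_i/\rho\}$, so that $F_m(\rho)=\Gamma(u,\rho)$. We prove by induction that
$$\mathcal N(Y_j,\rho)\ge c\Lambda^{-j(j+1)}F_j(\rho)\qquad\text{for all }\rho>0.\tag{25}$$
The case $j=0$ is in (23). For $\rho\ge w_j$ we have $F_j(\rho)=F_{j-1}(\rho)$, and the inclusion $Y_{j-1}\subseteq Y_j$ suffices.

Now let $\rho<w_j$. For $i\le j$, the $i$th factor of $F_j$ equals
$$\frac\ell\rho\cdot\frac{\max\{\rho,w_i\}}{\max\{\rho,h_i\}},$$
and the second fraction is nondecreasing in $\rho$ because $w_i\le h_i$. For $i>j$, the $i$th factor is constant on $(0,w_j]$ because $w_j\le h_i$. Hence
$$F_j(\rho)\le(w_j/\rho)^jF_j(w_j)=(w_j/\rho)^jF_{j-1}(w_j),$$
and (24) completes the induction. Taking $j=m$ in (25) gives (9), since $\Lambda^{d(d+1)}\le Ch_1^{-\xi}$. ∎

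### A.4 Proof of Corollary 4.1

For $f\in\mathcal F_K$ we have $\mathcal N(S_{3^du},u^{1/\alpha})\le CK$ for all $u\le1$. When $3^du>u_0$, this follows by covering all of $\mathcal X$.

Apply Theorem 4.1 with a parameter $\xi'\le(\nu/\alpha-1)/2$. By (9) and Lemma 2.1(a), the comb has cost at most $Ch_1^{-\xi'}K$. By (8) and Lemma 2.1(b),
$$\mathcal N(S_\varepsilon,r)\le Ch_1^{-2\xi'}\log^C(3/r)\,\mathcal M_K(\varepsilon,r).$$
This bound also holds if the comb is empty. Since $h_1\ge r$, a small $\xi'$ gives (11). If $r=\varepsilon^{1/\nu}$, Lemma 2.1(c) gives $h_1^{1-\nu/\alpha}\le Ch_1^{-\xi'}K$, so $h_1^{-1}\le(CK)^{2\alpha/(\nu-\alpha)}$. A small $\xi'$ then gives (10). ∎

### A.5 Proof of Theorem 5.1

Run Algorithm 1 with $T=0$, and work on the event of Lemma 5.1. Phases $0,1,2$ use at most $C\log(2/\delta)$ evaluations. For $i\ge3$, put $v_i=8u_i\le1$. By (10) and (12),
$$n_i\le CK^\xi\log^C(3/v_i)\log(2/\delta)\,\mathcal M_K(v_i)/v_i^2.\tag{26}$$

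For $n_{\rm opt}$, take $\delta=1/10$ and stop after the first phase with $3u_i\le\varepsilon$. There are $O(\log(1/\varepsilon))$ phases, each with $v_i\ge\varepsilon$. Summing (26) gives the stated bound, and truncating the run at that bound makes the budget deterministic.

For cumulative regret, take $\delta=1/N$. A complete phase $i$ uses at least $4^i$ evaluations, so $O(\log N)$ phases start. A phase $i\ge3$ contributes at most
$$v_i\min\{N,n_i\}\le CK^\xi\log^C(2N)\,\mathfrak r_K(N).$$
Gaps are bounded, so the first three phases and the failure event contribute at most $C\log(2N)$ in expectation. Since $\mathfrak r_K(N)\ge1$, the claim follows. ∎

### A.6 Proof of Theorem 5.2

*Reduction to (13).* Put $\varepsilon_K=K^{-\alpha\nu/(\nu-\alpha)}$ and let $\varepsilon<\varepsilon_K$. By Lemma 2.1(c), a nonempty $(\varepsilon,\varepsilon^{1/\nu})$-comb of cost at most $K$ has $A_1\ge\varepsilon_K$, and hence $k=0$. Conversely, any nonempty comb with $k=0$ is an $(A_1,A_1^{1/\nu})$-comb. If its cost is at most $K$, the same lemma gives $h_1^\nu\ge A_1\ge\varepsilon_K$. So the constraints involving $\varepsilon$ may be dropped.

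Three operations preserve the size and condition (4) without increasing the cost.

- Replace $(\ell,h_i,A_i)$ by $(1,h_i/\ell,A_i/\ell^\nu)$. At corresponding depths, each entry in (6) is unchanged or multiplied by $\ell^{\nu/\alpha-1}\le1$.
- Raise each $A_j$ to $h_j^\nu M_j^{-1/2}$. The profile (5) is nonincreasing in the depths.
- Append directions with $h_i=A_i=1$ until $m=d$. Their factors in (6) equal one.

Now write $h_j=K^{-t_j}$. Then $A_j=K^{-a_j}$, the size is $K^{t_1+\dots+t_d}$, and the condition $\Gamma(A_j)\le K$ is exactly (13). Hence $\mathcal M_K(\varepsilon)=K^\gamma$.

*The first inequality in (15).* The point $t_1=2\alpha/(2\nu+1)$, $t_2=\dots=t_d=0$ is feasible. If $\alpha=2$, the constraint with $j=1$ gives
$$2\ge\sum_ia_i=\sum_i(\nu+i-\tfrac12)t_i\ge(\nu+\tfrac12)\sum_it_i,$$
so this point is optimal.

*The remaining inequalities.* Put $\Theta_j=\sum_{i\ge j}t_i$ and $\Theta_{d+1}=0$. Constraint (13) implies
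$$ja_j/\alpha+\Theta_{j+1}\le1.\tag{27}$$
Equivalently, $\Theta_j\le p_j+q_j\Theta_{j+1}$, where
$$p_j=\frac{2\alpha}{j(2\nu+j)},\qquad q_j=1-\frac{2\alpha+j}{j(2\nu+j)}>0.$$
Iteration gives the second inequality in (15). The third follows from $p_j+q_j=1-1/(2\nu+j)$.

*Equality for $\alpha\ge2d$.* Define $t_d,\dots,t_1$ successively by equality in (27), starting from $t_d=p_d>0$. The trial value $t_j=t_{j+1}$ gives $a_j=a_{j+1}$ and makes the left side of (27) equal to $1-a_{j+1}/\alpha+t_{j+1}\le1$. Hence $t_j\ge t_{j+1}$ and $a_j\ge a_{j+1}$. Let
$$\varphi_j(v)=\frac{jv}\alpha+\sum_{i>j}\max\Big\{t_i,\frac{a_i}2-\Big(\frac12-\frac1\alpha\Big)v\Big\}.$$
We show $\varphi_j(a_j)\le1$ by downward induction. If every maximum at $v=a_j$ equals $t_i$, then $\varphi_j(a_j)=1$. Otherwise, some maximum equals its second entry throughout $[a_{j+1},a_j]$. On this interval the slope of $\varphi_j$ is then at most $(j+1)/\alpha-1/2\le0$. Thus
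$$\varphi_j(a_j)\le\varphi_j(a_{j+1})=\varphi_{j+1}(a_{j+1})\le1.$$
The point is therefore feasible, and it attains the sum in (15).

*The regret.* Choose $p$ so that $N\ge K^p$ implies both $\sqrt{K^\gamma/N}<\varepsilon_K$ and $\varepsilon_K^{-1-d/\nu}\le\sqrt N$. By (7), levels $u\ge\varepsilon_K$ contribute at most $\sqrt N$ to $\mathfrak r_K(N)$. Therefore $\mathfrak r_K(N)=\sqrt{K^\gamma N}$, and Theorem 5.1 gives the upper bound in (14).

For $\varepsilon=c'\sqrt{K^\gamma/N}$ with a small constant $c'$, Theorem 3.1 gives $n_{\rm opt}(\varepsilon)>N$. Hence $\mathcal R_N^s\ge\varepsilon/10$. ∎

### A.7 Proof of Corollary 5.1

Consider a $(u,u^{1/\nu})$-comb of cost at most $K$. Every ratio $\ell/h_i$ is at most $u^{-1/\nu}$. If $m=d$, Lemma 2.1(c) also gives $\ell/h_d\le K^{\alpha/(\nu d)}$. Hence
$$\mathcal M_K(u)\le K^{\alpha/(\nu d)}u^{-(d-1)/\nu}.$$
Balancing the two terms in $\mathfrak r_K$ yields
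$$\mathfrak r_K(N)/N\le\big(K^{\alpha/(\nu d)}/N\big)^{\nu/(2\nu+d-1)}=(K/K_\star)^{\alpha/[d(2\nu+d-1)]}N^{-\nu/(2\nu+d)}.$$
Now apply Theorem 5.1. ∎

### A.8 Proof of Theorem 5.3

For $\alpha=2$, formula (6) shows that the cost is $\prod_i\ell/\sqrt{A_i}$. If $j>d$, the comb with $k=m=d$, $\ell=1$ and $h_i=r$ has cost at most $K$ and the largest possible size $r^{-d}$.

Let $j\le d$, and write
$$r=\varepsilon^x,\qquad K=\varepsilon^{-D/2},\qquad\ell/h_i=\varepsilon^{-n_i},\qquad A_i/\ell^2=\varepsilon^{c_i}.$$
Then $1/\nu\le x\le1/2$, $j-1\le D<j$, and $0\le c_i\le1$. The cost constraint is $\sum_ic_i\le D$.

For $i\le k$, the conditions $A_i=\varepsilon$ and $h_i\ge r$ give
$$n_i\le xc_i-(\tfrac12-x)(1-c_i).$$
For $i>k$, condition (4) and $M_i\ge(\ell/h_i)^i$ give $A_i/\ell^2\le(h_i/\ell)^{\nu+i/2}$, so
$$n_i\le c_i/(\nu+i/2)\le xc_i.$$

If $k\ge j$, these inequalities yield
$$\sum_in_i\le xD-(\tfrac12-x)(j-D)=jx-(j-D)/2.$$
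If $k<j$, put $D'=\sum_{i<j}c_i\le j-1$. Then
$$\sum_in_i\le xD'+\frac{D-D'}{\nu+j/2}\le(j-1)x+\frac{D-j+1}{\nu+j/2}.$$
These are the exponents of the two entries of the maximum in (16).

The second entry is at least one. It is attained, at cost $K$, by the comb
$$k=j-1,\quad m=j,\quad\ell=1,\quad h_i=r\ (i<j),\quad A_j=(K\varepsilon^{(j-1)/2})^{-2},\quad h_j=A_j^{2/(2\nu+j)}.\tag{28}$$
Here $\varepsilon<A_j\le1$, so $h_j\ge\varepsilon^{1/\nu}\ge r$. If the first entry is larger, it is attained by $k=m=j$, $h_i=r$ and $\ell^j=K\varepsilon^{j/2}$. In that case $\ell\ge r$, because the entry exceeds one. ∎

### A.9 Proof of Theorem 5.4

The expressions in (16) agree on the boundaries $K=\varepsilon^{-j/2}$ and $r=\sqrt\varepsilon$. Thus $\Phi$ is continuous and piecewise monomial, and it changes by a bounded factor when its arguments do. Put $r=\eta^{1/\nu}$.

*Upper bounds.* We may assume $\xi\le1$. Run Algorithm 1 with tolerance $T$ and $\delta=\eta^{3+d/\nu}$ through the first phase with $4u_i\le\eta$. We use (11) with a sufficiently small exponent to absorb logarithms. By (12), there are three kinds of phases.

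- Phases with $9u_i>1$ use at most $C\log(1/\eta)$ evaluations in total.
- If $T\le u_i\le1/9$, the phase samples in $S_{9u_i}$, and $n_i\le C\eta^{-\xi/2}\mathcal M_K(9u_i)/u_i^2$.
- If $u_i<T$, the phase samples in $S_{9T}$, and $n_i\le C\eta^{-2}\log(1/\eta)\,\mathcal N(S_{9T},r)\le C\eta^{-\xi/2}\Psi$.

For $r\ge\sqrt{9T}$, the last inequality follows from (11) and Theorem 5.3. For smaller $r$, it follows by subdividing either $\mathcal X$ or the $K$ balls covering $S_{9T}$. Summing over the $O(\log(1/\eta))$ phases, and truncating the run at the resulting bound, proves the upper bound in (17).

The truncated run has at most $C/\delta$ evaluations, so its failure event adds at most $C$ to the expected regret. Since $N\ge c\eta^{-2}$, the three bounds above show that its expected regret is at most $CN^\xi\{\mathfrak r_K(N)+T\Psi\}$. Save its regions, and spend the remaining budget on a fresh run with $T=0$. The argument of Section A.5, with (11) in place of (10), bounds the additional regret by $CN^\xi\mathfrak r_K(N)$.

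*The cost of locating the region.* Use the alternatives of Section A.2 at a level $u\in[T,\varepsilon_0]$. Under $f_i$, the guarantee (2) implies $I_T\cap\{z_1,\dots,z_J\}=\{z_i\}$. Applying (20) to the indicators of these disjoint events, and treating $u>\varepsilon_0$ as before, gives $n_{\rm all}\ge c\,\mathfrak n_K(T)$. The regret bound $c\,\mathfrak r_K(N)$ is Theorem 3.1.

*The cost of mapping the region.* Put $\varepsilon=T/6$ and $K'=K/C'$ for a large constant $C'$, and write $\Phi=\Phi_{K'}(\varepsilon,r)$. Since $\Phi\ge\mathcal M_{K'}(\varepsilon)$, (7) lets us make $\Phi$ exceed any fixed constant by choosing $K_1$ and $T_0$. We construct $f\in\mathcal F_K$ with $\|f\|_{\mathcal H}\le B/2$, and $J\ge c\Phi$ disjoint balls $U_i=B(z_i,C_1r)$, such that
$$g(z_i)\le T/2,\qquad g\ge cT\ \text{ on }U_i\cap\mathcal X.\tag{29}$$

Suppose first that $\Phi=(\ell/r)^j$ with $\ell^j=\min\{1,K'\varepsilon^{j/2}\}$ for some $j\le d$. This covers the first line of (16) and the first entry of its maximum. Take $f(x)=-c_0G((x-x_0)/r_0)$, with $c_0\le1$ small and
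$$G(x)=\frac\varepsilon{\ell^2}\sum_{i\le j}x_i^2+\sum_{i>j}x_i^2.$$
The coefficients are at most one, so the norm bound holds. Each set $\{G\le v\}$ is covered by $C(\ell/\sqrt\varepsilon)^j\le CK'$ balls of radius $\sqrt v$, so $f\in\mathcal F_K$. In the rescaled coordinates, place the centers in the $j$-dimensional annulus $\{\ell/2\le|x|\le\ell,\ x_i=0\ (i>j)\}$. Since $\ell/r$ is large, this gives $c\Phi$ balls satisfying (29).

Otherwise, $\Phi=r^{-(j-1)}/h_j$ for the comb (28) with $K'$ in place of $K$. Increase its flat spacings to $\varepsilon^{1/\nu}$, which leaves the cost unchanged, and take $f=f_0+\psi_{x_0,\varepsilon}$ from Proposition 3.1. Outside the support of the bump, the gap is at least $3\varepsilon=T/2$, with equality on $\mathcal Z$. The set $\mathcal Z$ consists of parallel $(j-1)$-dimensional sections of $B(x_0,r_0/2)$ at spacing $r_0h_j\ge r_0r$. Its part outside $B(x_0,r_0/4)$ contains the centers of $c\Phi$ disjoint balls of radius $C_1r$. For small $T_0$ these balls avoid the bump, so (29) holds.

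In both cases, put $f_i=f-\psi_{z_i,\eta}$. By (29), this leaves the maximum value unchanged, so it can only shrink the near-optimal sets. Hence $f_i\in\mathcal F_K$. Let $\tau_i=g(z_i)+2\eta\le T$. The guarantee (2) forces $z_i\in I_{\tau_i}$ under $f$, and $z_i\notin I_{\tau_i}$ under $f_i$. Thus $\operatorname{TV}(P_f,P_{f_i})\ge4/5$, and (19) gives $\mathbb E_fN(U_i)\ge c\eta^{-2}$.

Summing over the disjoint balls shows that the budget is at least $c\Psi$. By (29), the expected regret under $f$ is at least $cT\Psi$. ∎

## Appendix B. Proofs of Lemmas

### B.1 Proof of Lemma 2.1

(a) By (6), $\Gamma$ is continuous, nondecreasing on $(0,A_1]$ and decreasing on $[A_m,1]$. Between consecutive depths, $\log\Gamma$ is convex in $\log u$. Its maximum is therefore attained at a depth. At $u=A_1$, the $i$th factor is at least $\ell/h_i$.

(b) The claim is trivial if $M\le\lambda$. Otherwise, choose $\ell'\in(h_1,\ell]$ with $\prod_i\max\{1,\ell'/h_i\}=M/\lambda$. Keep the directions with $h_i<\ell'$, together with their depths. Each remaining $M_j$ is divided by $\lambda$, so (4) still holds. For a remaining $j$, the radius $\rho=A_j^{1/\alpha}$ is less than $\ell'$. The product $\prod_i\ell/\max\{h_i,\rho\}$ in (5) is therefore divided by $\lambda$, while the deleted factors $\max\{1,w_i/\rho\}$ were at least one. By (a), the new comb has cost at most $K$, and its size is $M/\lambda$.

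(c) Here $A_j\le h_j^\nu$ for all $j$. Every factor of $\Gamma(A_1)$ is at least one, so
$$\kappa\ge h_1A_1^{-1/\alpha}\ge A_1^{1/\nu-1/\alpha}\ge h_1^{1-\nu/\alpha}.$$
Also $\kappa\ge\Gamma(A_m)\ge(\ell h_m^{-\nu/\alpha})^m\ge(\ell/h_m)^{m\nu/\alpha}$, because $\ell\le1$. ∎

### B.2 Proof of Lemma 5.1

Let $D$ be the dimension of the space of polynomials of degree less than $s$. By Cramer's rule, the Lagrange functions of the nodes of a cell are bounded by two on that cell. If every sample mean has error at most $e$, then (3) gives
$$|\widehat f_i-f|\le(1+2D)Cc_1^\nu u_i+2De\qquad\text{on }\mathcal X_i.$$
Choose $c_1$ so that the first term is at most $u_i/2$. Phase $i$ has at most $C2^{id/\nu}$ nodes, all fixed given the earlier phases. For large $C_2$, a Gaussian tail bound and a union bound give $e\le u_i/(4D)$ except with conditional probability $\delta2^{-i-1}$. So, with probability at least $1-\delta$, we have $|\widehat f_i-f|\le u_i$ on $\mathcal X_i$ for all $i$.

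On this event, if $S_T\subseteq\mathcal X_i$, then $|\widehat g_i-g|\le2u_i$ on $\mathcal X_i$. Consequently
$$S_T\subseteq\mathcal X_{i+1}\subseteq S_{T+4u_i}=S_{T+8u_{i+1}}.$$
By induction this holds for all $i$. The claims about $\widehat x$, $I_\tau$ and $O_\tau$ follow from $|\widehat g_i-g|\le2u_i$. The number of cells is at most $C\mathcal N(\mathcal X_i,u_i^{1/\nu})$, and it is bounded for $i=0$. This gives (12). ∎

### B.3 Proof of Lemma A.1

A semialgebraic set or map has *bounded complexity* if it is described by a bounded number of polynomials of bounded degree, with arbitrary real coefficients. We use the following standard facts (Bochnak et al., 1998; Yomdin and Comte, 2004).

- A fixed first-order formula applied to sets of bounded complexity defines a set of bounded complexity. Such a set has a bounded number of connected components.
- A map of bounded complexity has a right inverse of bounded complexity on its image.
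- A subset of the unit cube with bounded complexity and dimension at most $i$ has bounded $i$-dimensional Hausdorff measure.

We also use the following theorem (Gromov, 1987; Burguet, 2008). The complexity bound is stated in Binyamini and Novikov (2019, Theorem 1).

**Yomdin–Gromov lemma.** *A semialgebraic set $E\subseteq[0,1]^n$ of dimension $\mu$ and bounded complexity is covered by the images of a bounded number of semialgebraic $C^3$ maps $(0,1)^\mu\to E$. These maps have bounded complexity and uniformly bounded derivatives up to order three.*

The next lemma is a form of Yomdin's quantitative Sard theorem. We include a proof for the form that we need.

**Lemma B.1.** *Let $\phi$ be a $C^1$ map from a neighborhood of $[0,1]^d$ to $\mathbb R^d$, and let $Y\subseteq[0,1]^d$. Suppose that both have bounded complexity, and that the $i$th largest singular value of $D\phi$ is at most $\lambda_i$ on $Y$. Then*
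$$\mathcal N(\phi(Y),\rho)\le C\sum_{i=0}^d\lambda_1\cdots\lambda_i\,\rho^{-i}.$$

*Proof.* Put $F=\phi(Y)$, and take a uniformly shifted grid of mesh $\rho$. Call the affine span of any face of a grid cube a *grid flat*. In each closed cube meeting $F$, choose a face of least dimension that meets $F$. Then $F$ misses the relative boundary of this face. The face therefore contains, in its relative interior, a whole connected component of the intersection of $F$ with its flat. Each face belongs to at most $2^d$ cubes, and each such intersection has a bounded number of components. So the number of cubes meeting $F$ is at most $C$ times the number of grid flats meeting $F$. Averaging over the shift gives
$$\mathcal N(F,\rho)\le C\sum_{I\subseteq\{1,\dots,d\}}\rho^{-|I|}\operatorname{vol}_{|I|}(\pi_IF),$$
where $\pi_I$ is the coordinate projection.

A semialgebraic right inverse of $\pi_I\circ\phi|_Y$ has an image $Y_I\subseteq Y$ of bounded complexity and dimension at most $i=|I|$. Thus $Y_I$ has bounded $i$-dimensional measure. By the area formula, $\operatorname{vol}_i(\pi_IF)\le C\lambda_1\cdots\lambda_i$. ∎

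**Proof of Lemma A.1.** Rescale space and values so that $Q=[0,1]^d$ and $h=a=1$. This does not change the complexity of $\mathcal X$. By (3), some polynomial $P$ of degree less than $s$ satisfies $\|g-P\|_{C^2(Q)}\le1$. The compact set
$$E=\{x\in Q\cap\mathcal X:|P(x)|\le3^d+1\}$$
contains every $x\in Q\cap\mathcal X$ with $g(x)\le3^d$.

Apply the Yomdin–Gromov lemma to the graph of $P$ over $E$, after a fixed rescaling of the last coordinate. Add dummy variables so that each chart is defined on $(0,1)^d$. Because their third derivatives are bounded, the charts extend to $C^2$ maps from $[0,1]^d$ into the graph, still of bounded complexity.

Precompose each chart, in every coordinate, with $t\mapsto3t^2-2t^3$. This polynomial maps both $[0,1]$ and $[-1/2,3/2]$ onto $[0,1]$. After projection to $\mathbb R^d$, we obtain a bounded number of maps $\phi:[-1/2,3/2]^d\to E$ of bounded complexity such that
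$$\|\phi\|_{C^2}+\|P\circ\phi\|_{C^2}\le C,\qquad\bigcup_\phi\phi([0,1]^d)=E.$$
The function $G=g\circ\phi=P\circ\phi+(g-P)\circ\phi$ has $C^2$ norm at most $C$. It is nonnegative on the larger cube because $E\subseteq\mathcal X$. As in Glaeser's (1963) inequality, for $y\in[0,1]^d$ and $|v|\le1/2$ this gives
$$G(y+v)\le G(y+v)+G(y-v)\le2G(y)+C|v|^2.\tag{30}$$

Let $\varsigma_j$ denote the $j$th largest singular value, and define
$$\Sigma_j=\bigcup_\phi\phi\big(\{y\in[0,1]^d:\varsigma_j(D\phi(y))<1/\Lambda\}\big).$$
These sets increase with $j$. Lemma B.1, with $\lambda_i=C$ for $i<j$ and $\lambda_i=1/\Lambda$ for $i\ge j$, gives $\mathcal N(\Sigma_j,1/\Lambda)\le C\Lambda^{j-1}$.

Finally, let $x\in E\setminus\Sigma_j$ and $w\le1/\Lambda$. Write $x=\phi(y)$ with $y\in[0,1]^d$. Then $\varsigma_j(D\phi(y))\ge1/\Lambda$, so there is a $j$-dimensional subspace on which $|D\phi(y)v|\ge|v|/\Lambda$. Let $V$ be the ball of radius $c'w$ in this subspace. For a small constant $c'$, the $C^2$ bound on $\phi$ and (30) give, for all $v,v'\in V$,
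$$|\phi(y+v)-x|\le w,\qquad G(y+v)\le2g(x)+w^2,\qquad|\phi(y+v)-\phi(y+v')|\ge\frac{|v-v'|}{2\Lambda}.$$
The first two inequalities show that $\phi(y+V)\subseteq\Pi$. By the third, the preimage in $V$ of a ball of radius $\rho$ has diameter at most $4\Lambda\rho$. Comparing $j$-dimensional volumes gives $\mathcal N(\Pi,\rho)\ge c\{w/(\Lambda\rho)\}^j$. ∎
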